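# Sequential Calibration with Reactive Outcomes: A Tight $\Theta(T^{K/(K+1)})$ Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential calibration with $K$ outcomes, where the law of the outcome may depend on the announced forecast through an $L$-Lipschitz function chosen by the adversary. The classical problem is the case $L=0$. We prove that for every $K\ge3$ and $L>1$ the minimax $\ell_1$-calibration error is $\Theta(T^{K/(K+1)})$, so the rate given by Blackwell approachability is optimal up to a constant factor. Binary outcomes are the only exception: for $K=2$ and every $L$, a polynomial-time forecaster has error $O(T^{2/3-\varepsilon})$.

For $K\ge3$ we also show that an arbitrarily weak reaction forces error $T^{(K-1)/K-o(1)}$, and that the classical adversary forces $\widetilde\Omega(T^{K/(K+2)})$. In particular, the exponent $2/3$ cannot be beaten with four outcomes. The main lower bound comes from a martingale of vector fields whose single zero follows a prescribed space-filling route.

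## 1 Introduction

A forecaster is calibrated if, on the r ounds where it announces a distribution $p$, the outcomes occur with frequencies close to $p$. Calibration lets people act on a forecast, and their actions can change the outcome. A poll moves votes, and a traffic forecast moves traffic. Grunberg and Modigliani (1954) and Simon (1954) observed that a correct public forecast still exists when the reaction is continuous.

We consider the sequential problem of Foster and Vohra (1998), with and without such reactions. In round $t$ the forecaster announces a distribution $p_t$ on $K$ outcomes and observes an outcome $y_t$, written as a standard basis vector. Its error is
$$\operatorname{CalErr}_T=\sum_p\Big\|\sum_{t\le T:\,p_t=p}(y_t-p)\Big\|_1 .$$
The standard method runs Blackwell approachability on a grid of spacing $1/n$. It pays $T/n$ for rounding and $\sqrt{n^{K-1}T}$ for noise, which gives $O(T^{K/(K+1)})$.

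For $K=2$, Dagan et al. (2025) showed that this rate is not optimal, because later rounds can be used to cancel earlier errors. Zhang (2026) made their forecaster efficient. Noarov (2026) characterized the optimal binary exponent $\gamma^*$ and proved $0.58008<\gamma^*<0.60791$. These results rest on a game played on an ordered line, and they assume that the outcome ignores the current forecast. This leaves a question about the reach of the whole approach:

> ***When can cancelling past errors beat the Blackwell rate, and when is that rate the truth?***

Let $\mathcal V_T(K,L)$ be the minimax expected error when the law of $y_t$ is an adversarial $L$-Lipschitz function of $p_t$. Our main result determines it up to a constant factor. Throughout, constants may depend on $K$ and $L$.

**Theorem 1.** *For every $K\ge3$ and $L>1$,*
$$\mathcal V_T(K,L)=\Theta\big(T^{K/(K+1)}\big).$$
*The upper bound holds for all $K\ge2$ and $L\ge0$. It is attained by Algorithm 1, which uses $O(T^{(K-1)/(K+1)})$ arithmetic operations per round.*

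The assumption $K\ge3$ is necessary. Let $\varepsilon_0\in(0,1]$ be the constant in Theorem 1.3 of Dagan et al. (2025).

**Theorem 2.** *For $K=2$ and every $L\ge0$, Algorithm 2 runs in polynomial time and has expected error $O\big(T^{2/3-\varepsilon_0/(18+6\varepsilon_0)}\big)$.*

When the reaction is weak or absent, cancellation can still help only by a limited amount.

**Theorem 3.** *Let $K\ge3$.*

*(a) For every $L>0$ and $\delta>0$, $\ \mathcal V_T(K,L)=\Omega(T^{(K-1)/K-\delta})$.*

*(b) In the classical model, $\ \mathcal V_T(K,0)=\Omega\big(T^{K/(K+2)}/\log^{O(1)}T\big)$.*

The table lists the resulting bounds on the exponent of $T$.

| Outcomes | Reaction | Lower bound | Upper bound |
|---|---|---|---|
| $K=2$ | any $L$ | $\gamma^*$ (Noarov, 2026) | below $2/3$ |
| $K\ge3$ | $L=0$ | $K/(K+2)$ | $K/(K+1)$ (classical) |
| $K\ge3$ | $0<L\le1$ | $(K-1)/K$ | $K/(K+1)$ |
| $K\ge3$ | $L>1$ | $K/(K+1)$ | $K/(K+1)$ |

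All our lower bounds hold even if the reaction functions are drawn before play begins and each one is shown to the forecaster before it forecasts.

To prove Theorem 1, we make the expected residual at each forecast a martingale in time. Cancellation is then useless, and the forecaster must stay near a zero of the residual field. We move the only zero through about $n^{K-1}$ grid cells, and sampling noise accumulates separately in each. On a line, a mean-zero perturbation that pushes a sign change forward is balanced by one that pushes it back. In the plane, both outcomes of a fair coin can move the zero forward, one to each side. This difference separates Theorem 1 from Theorem 2.

### 1.1 Related Works

**Rates for sequential calibration.** The approachability proof is due to Foster (1999), building on Blackwell (1956), and Mannor and Stoltz (2010) treat $K$ outcomes. Qiao and Valiant (2021) introduced sign preservation and proved the first binary lower bound above $\sqrt T$. We use their device of freezing the errors with a constant final outcome. Dai and Fishelson (2026) gave the first explicit binary exponent below $2/3$. Algorithm 2 combines the labeling strategy of Dagan et al. (2025) with a version of Zhang's (2026) Blackwell correction.

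**Many outcomes and many tests.** Peng (2025), Fishelson and Mohri (2026) and arXiv:2612.46695 study the regime where the dimension is large compared with the inverse accuracy. We fix $K$ and let $T$ grow. Collina et al. (2026) prove a $T^{2/3}$ lower bound for multicalibration by forcing nearly truthful forecasts and then counting noise. We follow that outline, but must force truthfulness without contexts or groups. The random skipping in Theorem 3 is inspired by the swap-regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024).

**Reactions and fixed points.** Outcomes that depend on predictions are the subject of performative prediction (Perdomo et al., 2020; Kim and Perdomo, 2023; Perdomo, 2025). Algorithm 1 is an application of the almost deterministic forecasts of Kakade and Foster (2008) and Foster and Hart (2021), so the new part of Theorem 1 is the lower bound. Placing a fixed point at the end of a long folded tube goes back to Hirsch, Papadimitriou and Vavasis (1989). Their fixed point is stationary and hidden. Ours is visible and must be moved by mean-zero changes.

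## 2 Problem Setting

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$ and center $o$. Put $d=K-1$, and identify $H=\{v\in\mathbb R^K:\sum_kv_k=0\}$ isometrically with $\mathbb R^d$. Unmarked norms are Euclidean.

Each round $t\in[T]$ has three steps.

1. The adversary, knowing the past, chooses an $L$-Lipschitz *reaction function* $\mu_t:\Delta\to\Delta$.
2. The forecaster, without seeing $\mu_t$, draws $p_t\in\Delta$.
3. An outcome $y_t\in\{e_1,\dots,e_K\}$ is drawn with mean $\mu_t(p_t)$, and $(p_t,y_t)$ becomes public.

We call $v_t(p)=\mu_t(p)-p$ the *drift*. The *residual* is $R_t(p)=\sum_{s\le t:\,p_s=p}(y_s-p)$. The value $\mathcal V_T(K,L)$ is the infimum over forecasters of the supremum over adversaries of $\mathbb E[\operatorname{CalErr}_T]$.

Theorem 2 uses the following game.

**Definition 1 (Sign preservation with reuse).** A board has $n$ cells in a row, all empty at first. In each move a pointer chooses an empty cell $j$. A labeler may erase minus signs strictly left of $j$ and plus signs strictly right of $j$. It then writes $+$ or $-$ in cell $j$.

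**Fact 1 (Dagan et al., 2025, Theorem 1.3).** *An explicit deterministic labeler leaves $O(n^{1-\varepsilon_0})$ signs on the board after any play of at most $n$ moves.*

This labeler takes polynomial time per move (Zhang, 2026, Section 5.2).

## 3 The Moving-Zero Construction

Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. In this section, martingales are adapted to these signs.

**Lemma 1.** *For each $d\ge2$ there are constants $c_d,C_d>0$ with the following property. Let $n\ge1$, $N=n^d$ and $r_n=100d(n+1)$. There are fixed disjoint sets $Z_1,\dots,Z_N\subset[-r_n,r_n]^d$ and random fields $W_1,\dots,W_N:\mathbb R^d\to\mathbb R^d$ such that:*

1. *$(W_j(x))_j$ is a martingale for every $x$;*
2. *every $W_j$ is $C_d$-Lipschitz and has norm at most $C_d$;*
3. *$W_j(x)=\operatorname{clip}(x)$ outside $[-r_n,r_n]^d$;*
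4. *$\|W_j(x)\|\ge c_d$ for $x\notin Z_j$.*

We first move a zero along a planar strip, and then fold the strip into a cube.

### 3.1 A Straight Strip

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega(z)=\operatorname{clip}(\operatorname{Re}z)+\mathrm i\operatorname{clip}(\operatorname{Im}z)$. Then $\omega(z)=z$ near $0$, and $\min\{1,|z|\}\le|\omega(z)|\le\sqrt2$. Put $z_0=0$ and $z_j=j+\sigma_j\mathrm i$.

**Lemma 2.** *There is a martingale of functions $U_0=\omega,U_1,U_2,\dots:\mathbb C\to\mathbb C$, uniformly bounded and uniformly Lipschitz, such that $U_j=\omega$ outside the discs $\{|z-l|<2\}$, $1\le l\le j$, and*
$$|U_j(z)|\ge c\min\{1,|z-z_j|\}$$
*for an absolute constant $c>0$.*

*Proof.* **A change of coordinates.** For each $a\in\{-1,-1+\mathrm i,-1-\mathrm i\}$, fix a smooth diffeomorphism $\phi_a$ of the plane that is the identity outside $\{|z|<3/2\}$, satisfies
$$\phi_a(a)=0,\qquad \phi_a(\mathrm i)=-1,\qquad \phi_a(-\mathrm i)=1,$$
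and is a translation near each of these three points. To obtain it, move the points one at a time along polygonal paths in the disc that avoid the other two, using temporary positions if needed. Each segment is realized by the flow of a smooth vector field that is constant near the segment and supported in a thin neighborhood of it. This is the step that needs two dimensions.

The map $\psi(z)=z/\min\{1,4-2|z|\}$ is a homeomorphism from $\{|z|<2\}$ onto $\mathbb C$, and it is the identity for $|z|\le3/2$. On the disc $|z-j|<2$ define
$$\psi_j(z)=\psi\big(\phi_{z_{j-1}-j}(z-j)\big),\qquad F_j(z)=1+\frac{\sigma_j}{\psi_j(z)},$$
and set $F_j=1$ elsewhere. The function $F_j$ is locally Lipschitz away from $z_{j-1}$, including across the boundary of the disc. Its only zero is the point where $\psi_j=-\sigma_j$, which is $z_j$.

Near $z_{j-1}$ we have $\psi_j(z)=z-z_{j-1}$. Near $z_j$ we have $\psi_j(z)=z-z_j-\sigma_j$. Hence
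$$F_j(z)=\lambda_j(z)\,\frac{\omega(z-z_j)}{\omega(z-z_{j-1})},\tag{1}$$
where $\lambda_j$ extends to a Lipschitz function on $\mathbb C$ whose modulus is bounded above and away from zero. Up to translation there are only six possible functions $\lambda_j$, so these bounds are uniform.

**The martingale.** Define $U_j=U_{j-1}F_j$. By (1), the pole of $F_j$ cancels the zero of $U_{j-1}$, and we extend $U_j$ continuously at that point. Since $\psi_j$ depends only on earlier signs, $\mathbb E[U_j(z)\mid\sigma_1,\dots,\sigma_{j-1}]=U_{j-1}(z)$ for $z\ne z_{j-1}$. By continuity this also holds at $z_{j-1}$.

**Uniform bounds.** Fix $j\ge1$ and an integer $k$, and consider the strip $|\operatorname{Re}z-k|\le1$. There $F_l=1$ unless $|l-k|\le2$. Put $l_0=\max\{1,k-2\}$ and $l_1=\min\{j,k+2\}$.

If $l_0>l_1$, then $U_j=\omega$ and $|\operatorname{Re}z|\ge1$ on the strip, and the bounds are immediate. Otherwise (1) telescopes to
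$$U_j(z)=\frac{\omega(z)}{\omega(z-z_{l_0-1})}\cdot\omega(z-z_{l_1})\cdot\prod_{l=l_0}^{l_1}\lambda_l(z).$$
The fraction is $1$ if $l_0=1$. If $l_0>1$, its numerator and denominator both have modulus in $[1,\sqrt2]$. The middle factor has modulus at least $1$ unless $l_1=j$. The product has at most five factors. All the stated bounds follow. $\square$

### 3.2 Folding the Strip

*Proof of Lemma 1.* **The tube.** Start at $(-2,0,\dots,0)$ and follow the first axis to $(100d,0,\dots,0)$. Then follow a back-and-forth Hamiltonian path through the grid
$$100d\cdot\big(\{1,\dots,n\}\times\{0,\dots,n-1\}^{d-1}\big).$$
Round each corner by a quarter circle of radius $10d$. The curve has length greater than $N+4$. Carrying an orthonormal normal frame along it gives an embedding
$$\Gamma:[-2,N+2]\times[-2,2]^{d-1}\to[-r_n+1,r_n-1]^d .$$
We have $\Gamma(s,h)=(s,h)$ for $s\le2$, and the first coordinate of $\Gamma(s,h)$ is at least $2$ for $s\ge2$.

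The image is a tube made of straight prisms and elbows of one fixed shape, and nonadjacent pieces are more than $1$ apart. So $\Gamma^{-1}$ is $O_d(1)$-Lipschitz on pairs of points at distance at most $1$.

**The initial field.** Define $B(\Gamma(s,h))=\operatorname{clip}(h)$ on the tube. Define $B(x)=\operatorname{clip}(x_2,\dots,x_d)$ on the set $\{x_1\le1\}\cup\{\|x\|_\infty\ge r_n\}$. The two formulas agree on the part $s\le2$ of the tube, and the rest of the tube is at distance at least $1$ from that set. Thus $B$ is $O_d(1)$-Lipschitz. Extend each coordinate to a bounded Lipschitz function on $\mathbb R^d$, and set
$$W_0(x)=(\operatorname{clip}(x_1),B(x)).$$
On the tube, $W_0(\Gamma(s,h))=\operatorname{clip}(s,h)$.

Off the tube, $\|W_0\|\ge1$. If $x_1\ge1$, this follows from the first coordinate. If $x_1<1$, then $W_0(x)=\operatorname{clip}(x)$, and $x\notin[-2,2]^d$ because that cube lies in the tube.

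**The moving field.** Write $h=(h_1,h')$ and $\chi(h')=\min\{1,2-\|h'\|_\infty\}$, with $\chi=1$ if $d=2$. Set $W_j=W_0$ off the tube, and
$$W_j(\Gamma(s,h))=\operatorname{clip}(s,h)+\chi(h')\,\big((U_j-U_0)(s+\mathrm ih_1),\,0\big),$$
where the complex number occupies the first two coordinates.

The added term is bounded and Lipschitz, and it vanishes on the boundary of the tube. This gives properties 2 and 3. Property 1 holds because $W_j$ is affine in $U_j$.

Let $Z_j$ be the part of the tube with $|s-j|<1/2$, and take a point of the tube outside $Z_j$. If $\|h'\|_\infty\ge1$, the last $d-2$ coordinates of $W_j$ have norm at least $1$. Otherwise the first two coordinates equal $U_j(s+\mathrm ih_1)$, which has modulus at least $c/2$. This proves property 4. $\square$

## 4 Algorithms

### 4.1 Any Number of Outcomes

Let $n=\lceil T^{1/(K+1)}\rceil$, $P=\{p\in\Delta:np\in\mathbb Z^K\}$ and $\delta=2\sqrt K/n$. The forecaster randomizes only among nearby grid points, which a Lipschitz reaction can hardly tell apart.

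> **Algorithm 1 (Local Blackwell forecaster).** In round $t$:
>
> 1. For $p\in P$, set $g(p)=R_{t-1}(p)\big/\sqrt{n^2+\|R_{t-1}(p)\|^2}$.
> 2. Find $z\in P$ and a distribution $\pi$ on $\{p\in P:\|p-z\|\le\delta\}$ such that
> $$\Big\langle\sum_p\pi(p)g(p),\,e_k-z\Big\rangle\le\delta\quad\text{for all }k\in[K].\tag{2}$$
> 3. Draw $p_t\sim\pi$ and observe $y_t$.

### 4.2 Two Outcomes

For $K=2$ we use scalar forecasts $p\in[0,1]$ and outcomes $y\in\{0,1\}$, which changes the error by a factor of $2$. Set
$$n=\lceil T^{1/(3+\varepsilon_0)}\rceil,\qquad k=\lceil n^{\varepsilon_0/2}\rceil,\qquad M=\lceil kT/n\rceil,\qquad L'=\lceil L\rceil+1.$$
We may assume $n\ge L'$.

**Forecast values.** Cell $j\in[n]$ is the interval $[(j-1)/n,j/n]$. Its endpoints are *coarse points*, and the midpoints of its $k$ equal parts are *fine points*. Let $P$ contain all these points. The drift, restricted to $P$, lies in the polytope
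$$\mathcal A=\{v\in[-1,1]^P:\ v\text{ is }L'\text{-Lipschitz},\ v(0)\ge0\ge v(1)\}.$$

**State.** The algorithm keeps $M$ boards, each with its own copy of the labeler of Fact 1. It also keeps a counter $u_j$ for each cell and a surrogate bias $B(p)$ for each point, all initially zero.

A coarse point is *positive* if $B(p)>1$ and *negative* if $B(p)<-1$. Let $p^+$ be the largest positive point, or $0$ if there is none. Let $p^-$ be the smallest negative point, or $1$ if there is none.

**Moves.** A move specifies a forecast $p$ and an interval $I$. There are three kinds.

- *Removal.* Either $p$ is positive and $I=[-1,0]$, or $p$ is negative and $I=[0,1]$.
- *Placement.* Choose a cell $j$ contained in $[p^+,p^-]$ with $u_j<M$. Point to $j$ on board $u_j+1$ and increase $u_j$ by one. If the label is $+$, then $p=(j-1)/n$ and $I=[0,L'/n]$. If it is $-$, then $p=j/n$ and $I=[-L'/n,0]$.
- *Refinement.* Here $p$ is a fine point of a cell with $u_j=M$, and $I=[-L'/(nk),L'/(nk)]$.

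> **Algorithm 2 (Sign preservation with a Blackwell correction).** In round $t$:
>
> 1. List the available moves, previewing labels on copies of the boards. Put $Q(p)=R_{t-1}(p)-B(p)$.
> 2. Find a distribution $\pi$ on pairs (a move, an endpoint $x$ of its interval) such that
> $$\max_{v\in\mathcal A}\ \mathbb E_\pi\big[Q(p)(v(p)-x)\big]\le0.\tag{3}$$
> 3. Draw a pair from $\pi$, execute the move, forecast its point $p$, and add $x$ to $B(p)$. Observe $y_t$.

## 5 Analysis

All our lower bounds use adversaries of one form. A *phased adversary* has coins that are independent of play, revealed along a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_N$. The information $\mathcal G_j$ determines whether phase $j$ is run or skipped, and it determines an $L$-Lipschitz reaction function $\mu_j$ with drift $v_j$. A phase that is run consists of $m$ rounds with reaction $\mu_j$. We require that each phase be run with probability at least $1/2$, and that every coordinate of every $\mu_j(p)$ be at least $1/(2K)$.

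**Lemma 3.** *There are $c_0,c>0$, depending only on $K$, with the following property. Consider a phased adversary. Suppose there are fixed disjoint sets $Z_1,\dots,Z_N\subset\Delta$, fixed unit vectors $\nu(p)\in H$, and for each $p$ a $(\mathcal G_j)$-martingale $g_j(p)$ of norm at most $G$, where $G\ge1$. Suppose that whenever phase $j$ is run,*
$$\langle g_j(p),v_j(p)\rangle\ge m^{-1/2}\,\mathbf 1\{p\notin Z_j\}\qquad\text{for all }p\in\Delta,\tag{4}$$
$$|\langle\nu(p),v_j(p)\rangle|\le c_0m^{-1/2}+\langle g_j(p),v_j(p)\rangle\qquad\text{for all }p\in\textstyle\bigcup_lZ_l.\tag{5}$$
*Then $\mathcal V_T(K,L)\ge cN\sqrt m/G$ for every $T\ge Nm$.*

The proof is in Section 5.5.

### 5.1 Proof of Theorem 1

**Lower bound.** Apply Lemma 1 with $d=K-1\ge2$ and $n=\lfloor T^{1/(d+2)}\rfloor$. Use $N=n^d$ phases of $m=n^2$ rounds, and skip none.

Let $a=1/(4K\sqrt d)$, and let $\Pi$ be the projection of $H=\mathbb R^d$ onto $[-a,a]^d$. For $p=o+x$, define
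$$\mu_j(p)=o+\Pi(x)-\frac\eta n\,W_j(r_nx/a),$$
where $\eta>0$ is a constant. Since $r_n\le200dn$, the Lipschitz constant of $\mu_j$ is at most $1+200dC_d\eta/a$. Choose $\eta$ so that this is at most $L$ and $C_d\eta\le\min\{a,c_0\}$. Then $\|\mu_j(p)-o\|\le2a\sqrt d=1/(2K)$, so this is a phased adversary.

Write $W=W_j(r_nx/a)$. The drift is $v_j(p)=\Pi(x)-x-(\eta/n)W$. If $x\ne\Pi(x)$, then $W=\operatorname{clip}(r_nx/a)$, and each nonzero coordinate of $x-\Pi(x)$ has the same sign as that coordinate of $W$. Therefore, for every $p$,
$$\langle-W,v_j(p)\rangle\ge\frac\eta n\|W\|^2 .$$

Carry the sets $Z_j$ into $\Delta$ by the same rescaling, and put $g_j(p)=-W/(\eta c_d^2)$. This is a martingale bounded by a constant, and (4) follows from property 4 of Lemma 1. On $\bigcup_lZ_l$ we have $x=\Pi(x)$, so $\|v_j(p)\|\le c_0/n$. Hence (5) holds for any choice of $\nu$. Lemma 3 now gives
$$\mathcal V_T(K,L)=\Omega(n^{d+1})=\Omega(T^{K/(K+1)}).$$

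**Feasibility of (2).** Every $x\in\Delta$ is at distance less than $\delta/2$ from $P$. Let $\pi_x$ be the distribution proportional to $(\delta/2-\|x-p\|)_+$, and let $\bar g(x)=\sum_p\pi_x(p)g(p)$.

By Brouwer's theorem, some $x$ equals the projection of $x+\bar g(x)$ onto $\Delta$. This point satisfies $\langle\bar g(x),e_k-x\rangle\le0$ for every $k$. Since $\|\bar g(x)\|\le1$, the distribution $\pi_x$ and any $z$ in its support satisfy (2).

**Upper bound.** By (2) and the Lipschitz condition,
$$\sum_p\pi(p)\langle g(p),v_t(p)\rangle\le\Big\langle\sum_p\pi(p)g(p),\,\mu_t(z)-z\Big\rangle+(L+1)\delta\le(L+2)\delta.$$
Let $\Phi_t=\sum_{p\in P}\sqrt{n^2+\|R_t(p)\|^2}$. Each summand has Hessian at most $I/n$, and $\|y_t-p_t\|^2\le2$. So $\mathbb E[\Phi_t-\Phi_{t-1}]\le(L+2)\delta+1/n$. Since $\Phi_0=n|P|=O(n^K)$,
$$\mathbb E[\operatorname{CalErr}_T]\le\sqrt K\,\mathbb E[\Phi_T]=O(n^K+T/n)=O(T^{K/(K+1)}).\qquad\square$$

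### 5.2 Proof of Theorem 2

**Feasibility of (3).** Every positive point is always left of every negative point. Indeed, a removal does not change the sign of $B(p)$, and a placement acts on a cell between the two groups. Also $B(0)\ge0\ge B(1)$ at all times. Hence $p^+<p^-$.

Fix $v\in\mathcal A$. We claim that some move has $v(p)\in I$. If no removal does, then $v(p^+)\ge0\ge v(p^-)$. So some cell $j$ in $[p^+,p^-]$ has $v((j-1)/n)\ge0\ge v(j/n)$.

- If $u_j<M$, the Lipschitz bound shows that the placement at $j$ works, whichever label it receives.
- If $u_j=M$, the linear interpolation of $v$ has a zero in the cell. The nearest fine point gives a refinement that works.

Mixing the two endpoints of $I$ so that $\mathbb E[x]=v(p)$ makes the expectation in (3) zero for this $v$. That expectation is affine in each of $\pi$ and $v$, so the minimax theorem gives a single $\pi$ that satisfies (3).

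We now bound the two parts of $R_T=B+Q$.

**Bound on the surrogate bias.** Fine points contribute at most $L'T/(nk)$ in total.

Suppose the coarse point $p=(j-1)/n$ is positive at the end. Let $t_0$ be the last round that starts with $B(p)\le1$. From round $t_0$ on, $B(p)$ increases only when a plus is placed in cell $j$, and then by at most $L'/n$. After round $t_0$ the point $p$ stays positive, so no later placement is strictly left of cell $j$. Each of these plus signs therefore remains on its board. Negative points are symmetric.

Each board sees each cell at most once, so its play is legal and has at most $n$ moves. By Fact 1,
$$\sum_p|B(p)|\le\frac{L'T}{nk}+(n+1)+\frac{L'}n\,M\cdot O(n^{1-\varepsilon_0})=O\big(n+Tn^{-1-\varepsilon_0/2}\big).$$

**Bound on the correction.** In each round $Q(p_t)$ changes by $y_t-p_t-x$, which has absolute value at most $2$. By (3), $\mathbb E\sum_pQ(p)^2$ grows by at most $4$ per round.

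At most $T/M\le n/k$ cells reach $u_j=M$. So at most $2n+1$ points are ever forecast, and Cauchy–Schwarz gives $\mathbb E\sum_p|Q(p)|=O(\sqrt{nT})$.

**Combining the bounds.** With our choice of $n$, both parts are $O(T^{(4+\varepsilon_0)/(6+2\varepsilon_0)})$. This exponent equals $2/3-\varepsilon_0/(18+6\varepsilon_0)$. $\square$

The proof uses only that the residual increments lie in $[-1,1]$ and have conditional means given by some $v\in\mathcal A$. So it also applies to the increments $\alpha-\mathbf 1\{Y_t\le p_t\}$, where $Y_t\in(0,1]$ has a Lipschitz conditional distribution function. This gives the same rate for online calibration of $\alpha$-quantiles.

### 5.3 Proof of Theorem 3

**A common form for the drift.** Let $b=K-2$. Write forecasts as $p=o+a(u,z)$ with $u\in\mathbb R^b$ and $z\in\mathbb R$, where $a\in(0,1]$ is a small constant. Each phase has a *site* $x\in[0,1]^b$.

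For part (a), fix $\kappa\in(1,2]$ and use the reaction
$$\mu(p)=o+a\big(x,\ \lambda\|x-u\|^\kappa\big).$$
It is $L$-Lipschitz if the constant $\lambda\in(0,1]$ is small enough. Put $w=z/\lambda$ and $A_p(v',v'')=(v',v''/\lambda)/a$.

For part (b), put $\kappa=2$ and use the constant reaction
$$\mu(p)=o+a\big(x,\ \|x\|^2\big).$$
Put $w=z-\|u\|^2$ and $A_p(v',v'')=(v',\,v''-2\langle u,v'\rangle)/a$.

For small $a$ and then small $\lambda$, all coordinates of $\mu(p)$ are at least $1/(2K)$. In both cases the drift satisfies
$$A_pv(p)=V:=(x-u,\ r^\kappa-w),\qquad r=\|x-u\|.\tag{6}$$
Here $u$, $w$ and the linear map $A_p$ depend only on $p$ and are bounded. In this proof constants may also depend on $\kappa$.

**The adversary.** Divide $[0,1]^b$ into dyadic cubes down to side $\ell=2^{-J}$, where $J\ge1$. Call the smallest cubes *leaves*. Write $\ell_Q$ and $x_Q$ for the side and center of a dyadic cube $Q$.

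There is one phase for each of the $N=\ell^{-b}$ leaves, in depth-first order. Its site is the center of the leaf, and its length is $m=\lceil\ell^{-2\kappa}\rceil$.

Every dyadic cube $Q$ has two independent coins, each showing heads with probability $\theta$. Its *entry coin* is tossed just before its first leaf, and its *exit coin* just after its last leaf. Coins are tossed whether or not these leaves are skipped. If either coin of $Q$ shows heads, all later phases with sites within distance $\Lambda\ell_Q$ of $x_Q$ are skipped.

We choose $\Lambda=J^{O(1)}$ below, and set
$$\theta=\frac1{4(J+1)(2\Lambda+1)^b}.$$
By a union bound, each phase is skipped with probability at most $1/2$.

We will construct for each $p$ a martingale $h$, of norm $O(J^{O(1)})$, such that in every phase that is run,
$$\langle h,V\rangle\ge(r^\kappa+|w|)/50.\tag{7}$$
If $w\le0$, the constant $h=(0,1)$ works. Now fix $p$ with $w>0$, and put $\rho=w^{1/\kappa}$.

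**A partition adapted to $p$.** Let $D_Q=\max\{\|x_Q-u\|,\rho\}$. Call $Q$ *small* if it is a leaf or if $\sqrt b\,\ell_Q\le D_Q/4$. The maximal small cubes form a partition $\mathcal W$ of $[0,1]^b$.

A cube of $\mathcal W$ other than the root has a parent that is not small, which gives $D_Q\le9\sqrt b\,\ell_Q$. For the root, $D_Q$ is bounded. So there is a constant $C_0$ with
$$D_Q\le C_0\ell_Q\qquad(Q\in\mathcal W).\tag{8}$$
It follows that $\mathcal W$ has $O(1)$ cubes of each size, and $|\mathcal W|\le C_1J$ for a constant $C_1\ge1$. Set
$$\beta=\frac1{8C_1J},\qquad\Lambda'=(2/\beta)^{1/(\kappa-1)},\qquad\Lambda=C_0(1+\Lambda').$$
These values do not depend on $p$.

**The martingale.** For $Q\in\mathcal W$, let $\gamma_Q=\|x_Q-u\|^{\kappa-2}(x_Q-u)$, with $\gamma_Q=0$ if $x_Q=u$. Start from $h=(0,-1/4)$. When a coin of a cube $Q\in\mathcal W$ is tossed, add to $h$ the mean-zero vector
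$$\Big(1-\frac{\mathbf 1\{\text{heads}\}}\theta\Big)(\pm\gamma_Q,\,-\beta),$$
with $+$ for the entry coin and $-$ for the exit coin. Then $\|h\|=O(J/\theta)$.

The leaves of each cube are consecutive. So during a phase whose site $x$ lies in $Q\in\mathcal W$,
$$h=(\gamma_Q,-\alpha)+\frac1\theta\sum(\mp\gamma_{Q'},\,\beta),\qquad\alpha\in[1/4,1/2],\tag{9}$$
where the sum is over the coins of cubes $Q'\in\mathcal W$ that have shown heads so far.

**The terms from heads.** Suppose the phase is run, and consider a term of the sum in (9). By the skipping rule and (8), $r\ge\Lambda'C_0\ell_{Q'}\ge\Lambda'D_{Q'}$. Thus $w\le r^\kappa/2$ and
$$\|\gamma_{Q'}\|\,r\le(\Lambda')^{1-\kappa}r^\kappa=\beta r^\kappa/2.$$
The inner product of this term with $V$ is therefore nonnegative.

**The main term.** Write $s=\|x_Q-u\|$ and $D=D_Q=\max\{s,\rho\}$. Since $Q$ is small, $\|x-x_Q\|\le D/8$; for a leaf this distance is zero. As $s\le D$ and $1<\kappa\le2$,
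$$\langle\gamma_Q,x-u\rangle\ge s^\kappa-\tfrac18D^\kappa,\qquad r^\kappa\le(s+D/8)^\kappa\le s^\kappa+\tfrac{17}{64}D^\kappa.$$
Because $\alpha\le1/2$, we have $(1-\alpha)s^\kappa+\alpha\rho^\kappa\ge\alpha D^\kappa$. Hence
$$\langle(\gamma_Q,-\alpha),V\rangle\ge\Big(\tfrac{47}{64}\alpha-\tfrac18\Big)D^\kappa\ge\tfrac{15}{256}D^\kappa.$$
Since $r^\kappa+w\le\frac{145}{64}D^\kappa$, this proves (7).

**Conclusion.** Let $g_j(p)=200A_p^\top h$, with $h$ evaluated at the start of phase $j$. By (6) and (7), $\langle g_j(p),v_j(p)\rangle\ge4(r^\kappa+|w|)$.

Let $Z_j$ be the set of forecasts whose coordinate $u$ lies in the interior of leaf $j$. Outside $Z_j$ we have $r\ge\ell/2$, so $4r^\kappa\ge\ell^\kappa\ge m^{-1/2}$. This is (4).

Let $\nu(p)$ be the last row of $A_p$, normalized. That row has norm at least $1$, so $|\langle\nu(p),v_j(p)\rangle|\le r^\kappa+|w|$. This gives (5).

Take the largest $J$ with $Nm\le T$. By Lemma 3,
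$$\mathcal V_T(K,L)=\Omega\big(\ell^{-(b+\kappa)}/J^{O(1)}\big)=\Omega\big(T^{(b+\kappa)/(b+2\kappa)}/\log^{O(1)}T\big).$$
For $\kappa=2$ the exponent is $K/(K+2)$, which proves (b). As $\kappa\downarrow1$ it tends to $(K-1)/K$, which proves (a). $\square$

### 5.4 Computational Cost

In Algorithm 1, each candidate $z\in P$ gives a linear feasibility problem whose size depends only on $K$. Trying all candidates takes $O(|P|)=O(T^{(K-1)/(K+1)})$ arithmetic operations.

In Algorithm 2, there are $O(nk)$ moves, and listing them needs at most $n$ label previews. The polytope $\mathcal A$ has $O(nk)$ constraints, since the Lipschitz condition need only be imposed on consecutive points. Dualizing the maximum in (3) gives a linear program of polynomial size. Each round therefore takes polynomial time.

### 5.5 Proof of Lemma 3

We allow the forecaster to see $\mathcal G_j$ during phase $j$. Sums over $t$ range over the rounds of phases that are run, and $j(t)$ is the phase of round $t$. Let $R(p)$ be the residual after the last phase, and put $\mathcal E=\mathbb E\sum_p\|R(p)\|$.

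**Filling the horizon.** After the last phase the adversary draws $k\in[K]$ uniformly and uses $\mu\equiv e_k$ until time $T$. During these rounds the $k$th coordinate of a residual cannot decrease. The coordinates of $R(p)$ sum to zero, so their positive parts sum to $\|R(p)\|_1/2$. Hence $\mathbb E[\operatorname{CalErr}_T]\ge\mathcal E/(2K)$, and it suffices to bound $\mathcal E$ from below.

**The martingale test.** Future coins are independent of past play. So the conditional mean of $g_N(p_t)$ at the end of round $t$ is $g_{j(t)}(p_t)$. Therefore
$$D:=\mathbb E\sum_t\langle g_{j(t)}(p_t),v_{j(t)}(p_t)\rangle=\mathbb E\sum_p\langle g_N(p),R(p)\rangle\le G\mathcal E.\tag{10}$$
Call round $t$ a *miss* if $p_t\notin Z_{j(t)}$. By (4), the expected number of misses is at most $\sqrt m\,D$.

**The noise.** The variables $\xi_t=\langle\nu(p_t),\,y_t-\mu_{j(t)}(p_t)\rangle$ are martingale differences with $|\xi_t|\le\sqrt2$. Their conditional variances are at least $1/(2K)$, because every outcome has probability at least $1/(2K)$ and $\nu(p_t)$ is a unit vector in $H$.

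Let $S_j$ be the sum of $\xi_t$ over phase $j$. Given that the phase is run, $\mathbb E S_j^2\ge m/(2K)$, and $\mathbb E S_j^4=O(m^2)$ by Azuma's inequality. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. The phase is run with probability at least $1/2$, so unconditionally $\mathbb E|S_j|\ge c_1\sqrt m$ for some $c_1=c_1(K)>0$.

Let $M_j$ be the sum of $\xi_t$ over all rounds with $p_t\in Z_j$. Then $M_j=S_j-X_j+Y_j$. Here $X_j$ sums over the misses of phase $j$, and $Y_j$ sums over rounds of other phases with $p_t\in Z_j$. The sets $Z_j$ are disjoint, so the latter rounds are also misses. Each miss appears in one $X_j$ and in at most one $Y_j$.

Membership in these sums is decided before $y_t$ is drawn. Orthogonality of martingale differences and Cauchy–Schwarz thus give
$$\sum_j\mathbb E\big[|X_j|+|Y_j|\big]\le2\sqrt{2N\sqrt m\,D}.$$

**Combining the bounds.** Take $c_0=c_1/2$. By (5), and since the summands defining $D$ are nonnegative,
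$$\mathcal E\ge\sum_j\mathbb E\Big|\sum_{t:\,p_t\in Z_j}\langle\nu(p_t),y_t-p_t\rangle\Big|\ge\sum_j\mathbb E|M_j|-c_0N\sqrt m-D.$$
Consequently,
$$\mathcal E\ge\frac{c_1}2N\sqrt m-D-2\sqrt{2N\sqrt m\,D}.$$
If $D\le c_2N\sqrt m$ for a small enough $c_2=c_2(K)$, this gives $\mathcal E\ge c_1N\sqrt m/4$. Otherwise (10) gives $\mathcal E\ge c_2N\sqrt m/G$. $\square$

## 6 Discussion

For three or more outcomes and any $L>1$, we have determined the minimax calibration error up to a constant factor, and a simple efficient forecaster attains it. The improvement over the Blackwell rate obtained through sign preservation survives arbitrary Lipschitz reactions exactly when the outcome is binary.

We have not determined the exponent for $K\ge3$ and $0\le L\le1$, which includes the classical multiclass problem. For $0<L\le1$, our bounds place the number of rounds needed for average error $\epsilon$ between $\epsilon^{-K+o(1)}$ and $O(\epsilon^{-K-1})$. For $L=0$ the lower bound is $\widetilde\Omega(\epsilon^{-K/2-1})$. It also remains open whether the binary exponent under Lipschitz reactions equals $\gamma^*$.
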